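\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Solutions to Tropical Optimization Problems with Submodular Objective Functions and Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
Krivulin and Zimmermann gave direct solutions to problems of minimizing the largest residual of a tropical linear system under boundary constraints. For max-plus systems with $m$ rows and $n$ unknowns, we replace the largest residual by an arbitrary monotone submodular function of the residuals, such as their sum of squares. We construct an explicit family of vectors that always contains an optimal solution and, for the largest residual, gives back the known solutions. Up to a factor polynomial in $n$, it suffices to examine $(1+1/\eps)^{n}$ of these vectors to reach relative error $\eps$, whatever the number of rows. The method is optimal: for all $n$ and $\eps$, the number of oracle calls that the problem requires is, up to a factor $O(n)$ and one additional call, the number of homothets of ratio $-\eps$ needed to cover an $n$-simplex. As an application, max-plus least squares regression is solved within a factor $1+\eps$ in $O((20/\eps)^{n}m\log^{2}(2m/\eps))$ operations. Under the Exponential Time Hypothesis, the exponent $n$ cannot be replaced by $o(n)$.
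\\

\textbf{Key-Words:} tropical optimization problem, boundary constraint, submodular function, max-plus regression, approximation scheme.
\\

\textbf{MSC (2020):} 90C24, 15A80, 90C26, 68W25, 41A50
\end{abstract}

\section{Introduction}

Tropical mathematics studies semirings with idempotent addition. It provides linear models for scheduling and synchronization processes that are nonlinear in the ordinary sense \cite{CG,But}. The linear systems that arise from data are seldom consistent, so one looks for admissible vectors that make the residuals small.

When only the largest residual counts, there are both algorithms \cite{Zim} and direct solutions \cite{CG,KZ,Kr1}. In particular, Krivulin and Zimmermann \cite{KZ} treat boundary constraints by deriving a lower bound for the objective function and then a vector that attains it. Much less is known for other measures of error. The least squares problem is convex neither in the ordinary nor in the tropical sense, and the available methods enumerate regions of linearity or search locally \cite{Hook,KM}.

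In this paper, we extend the results of \cite{KZ}, over the max-plus semifield, to all monotone submodular measures of error and to arbitrary closed constraints, bounded above, on each unknown. The direct solution raises every unknown as far as a common error level permits. We raise the unknowns one after another, each up to its own level. Suitable levels give an exact solution, and levels with slightly larger increments give a solution that is only slightly worse. This reduces the problem to covering a simplex, and we prove that no method can do essentially better. Outside the case of the largest residual and its analogues, the computed solution is approximate, which the lower bounds show to be unavoidable. To our knowledge, the result gives the first approximation scheme for max-plus least squares whose running time is almost linear in $m$ for each fixed $n$.

Several devices are borrowed. Raising a variable as far as a submodular budget allows is the basic step of the covering algorithm of Koufogiannakis and Young \cite{KY}. Guessing $n$ contributions to an optimum in multiples of $\eps/n$ is an idea used by Chekuri and Khanna \cite{CK}. Hiding a good solution from an oracle is the usual route to lower bounds in submodular optimization \cite{SF}.

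The paper is organized as follows. Section~\ref{S-NPR} fixes the notation and collects auxiliary facts. Section~\ref{S-OP} reviews earlier problems and states the new one. The solution and the proof of its optimality are given in Section~\ref{S-CP}. Section~\ref{S-AE} contains the application to regression and a numerical example.

\section{Notation and Preliminary Results}
\label{S-NPR}

\subsection{Matrix and Vector Algebra}

We work over $\R\cup\{-\infty\}$. The sign $\oplus$ denotes the maximum, taken component-wise for vectors, and
$$
(\bm{A}\otimes\bm{x})_{i}=\max_{j}(a_{ij}+x_{j}).
$$
For $\bm{x}\in\R^{n}$, the conjugate transpose $\bm{x}^{-}$ is the row vector with entries $-x_{j}$. All other operations, including products written by juxtaposition and powers, are the ordinary ones. A matrix is regular if every row and every column has a finite entry.

Vectors are compared component-wise. We write $\xi_{+}=\max(\xi,0)$, use the same notation for vectors, and put $|\bm{z}|=z_{1}+\cdots+z_{n}$ for $\bm{z}\in\R_{+}^{n}$.

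\subsection{Submodular Losses}

A \emph{loss} is a continuous nondecreasing function $F:\R_{+}^{m}\to\R_{+}$ with $F(\bm{0})=0$ that is submodular in the sense that
\begin{equation}
F(\bm{v}'\oplus\bm{w})-F(\bm{v}')
\leq
F(\bm{v}\oplus\bm{w})-F(\bm{v})
\quad\text{for all $\bm{w}$ and all $\bm{v}\leq\bm{v}'$}.
\label{I-sub}
\end{equation}
The case $\bm{v}=\bm{0}$ gives $F(\bm{v}'\oplus\bm{w})\leq F(\bm{v}')+F(\bm{w})$.

A function is \emph{maxitive} if $F(\bm{v}\oplus\bm{w})=F(\bm{v})\oplus F(\bm{w})$ for all $\bm{v},\bm{w}$. Such a function satisfies \eqref{I-sub}, because $F(\bm{v}\oplus\bm{w})-F(\bm{v})=(F(\bm{w})-F(\bm{v}))_{+}$. Moreover, a sum of losses is a loss. Hence
$$
\max_{i}\varphi_{i}(v_{i}),
\qquad
\sum_{i}\varphi_{i}(v_{i})
$$
are losses for all continuous nondecreasing $\varphi_{i}$ with $\varphi_{i}(0)=0$. No convexity is required, so the truncated losses of robust estimation are included along with $\sum_{i}v_{i}^{s}$. Further examples are the sum of the $k$ largest components and nonnegative combinations of such sums \cite{PRS}.

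\subsection{Covers of a Simplex}

Let $S=\{\bm{z}\in\R_{+}^{n}:|\bm{z}|\leq1\}$ and $\eps>0$. A finite set $D\subset\R_{+}^{n}$ is an \emph{$\eps$-cover} if, for every $\bm{z}\in S$, there is $\bm{d}\in D$ with
$$
\bm{z}\leq\bm{d},
\qquad
|\bm{d}|-|\bm{z}|\leq\eps.
$$
The least size $N_{n}(\eps)$ of an $\eps$-cover is the least number of translates of $-\eps S$ that cover $S$. Coverings of this kind are studied in \cite{RZ,JL}.

\begin{lemma}
\label{L-cover}
The following statements hold.
\begin{enumerate}[\upshape(a)]
\item $\eps^{-n}\leq N_{n}(\eps)\leq Cn\log(2n)(1+1/\eps)^{n}$ with an absolute constant $C$.
\item Let $K=\lceil n/\eps\rceil-1$. The vectors with components $(k_{j}+1)/(K+1)$, where $\bm{k}\in\mathbb{Z}_{+}^{n}$ and $|\bm{k}|\leq K$, form an $\eps$-cover of size $\binom{n+K}{n}\leq e^{n}(1+1/\eps)^{n}$.
\item If $N_{n}(\eps')\leq Q$ for all $\eps'>\eps$, then $N_{n}(\eps)\leq Q$.
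\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound in (a) follows by comparing volumes. By the theorem of Rogers and Zong \cite{RZ}, a convex body $P\subset\R^{n}$ can be covered by at most $Cn\log(2n)\operatorname{vol}(P-P')/\operatorname{vol}(P')$ translates of a convex body $P'$. For $P=S$ and $P'=-\eps S$, we have $P-P'=(1+\eps)S$, which gives the upper bound.

For (b), take $\bm{z}\in S$ and put $k_{j}=(\lceil(K+1)z_{j}\rceil-1)_{+}$. Then $k_{j}\leq(K+1)z_{j}\leq k_{j}+1$, and the first inequality is strict if $z_{j}>0$. Thus $|\bm{k}|\leq K$, and the corresponding vector $\bm{d}\geq\bm{z}$ satisfies $|\bm{d}|-|\bm{z}|\leq n/(K+1)\leq\eps$. The size estimate follows from $\binom{n+K}{n}\leq(e(n+K)/n)^{n}$.

For (c), let $\eps'$ decrease to $\eps$ and choose $\eps'$-covers that consist of $Q$ points of $(1+\eps')S$, possibly repeated. Along a subsequence all $Q$ points converge, and their limits form an $\eps$-cover.
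\end{proof}

\section{Optimization Problems}
\label{S-OP}

Let $\bm{A}$ be a regular $m\times n$ matrix, let $\bm{p},\bm{q}\in\R^{m}$, and let $\bm{g}\leq\bm{h}$. The starting point is the problem of finding $\bm{x}\in\R^{n}$ to
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{q}^{-}\otimes\bm{A}\otimes\bm{x}\oplus(\bm{A}\otimes\bm{x})^{-}\otimes\bm{p},\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-cheb}
\end{equation}

For $\bm{q}=\bm{p}$, this is Chebyshev approximation, solved without constraints in \cite{CG} and with constraints, by a threshold algorithm, in \cite{Zim}. Theorem~2 of \cite{KZ} gives all solutions when $\bm{A}$ is the tropical identity matrix. Theorem~3 of \cite{KZ} gives the minimum and one solution when the upper bound is absent. Both hold over general linearly ordered radicable semifields.

Later work added constraints $\bm{B}\otimes\bm{x}\leq\bm{x}$ \cite{Kr1}, objective functions with terms such as $\bm{x}^{-}\otimes\bm{A}\otimes\bm{x}$ \cite{Kr2}, and general two-sided constraints, which lead to mean-payoff games \cite{PSW}. In all these problems the objective function remains the largest of several residuals.

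A different line of work concerns the regression problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&\|\bm{A}\otimes\bm{x}-\bm{p}\|_{s},\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h},
\end{aligned}
\label{P-reg}
\end{equation}
with $s<\infty$. For $s=2$ and no constraints, Hook \cite{Hook} proved that even recognizing a local minimum is NP-hard. He gave a Newton method with no guarantee of convergence, and an exact method that runs through the regions of linearity, whose number can be of order $m^{n-1}$ for fixed $n$. Kordonis and Maragos \cite{KM} have recently developed region enumeration and inexpensive approximate methods for a wider class of problems.

We consider a common extension of these two problems. Define the overshoot and undershoot vectors
$$
\bm{o}(\bm{x})=(\bm{A}\otimes\bm{x}-\bm{q})_{+},
\qquad
\bm{u}(\bm{x})=(\bm{p}-\bm{A}\otimes\bm{x})_{+}.
$$
Given a loss $F$ and nonempty closed sets $X_{j}\subset\R$ that are bounded above, the problem is to
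\begin{equation}
\begin{aligned}
&\text{minimize}&&f(\bm{x})=F(\bm{o}(\bm{x})\oplus\bm{u}(\bm{x})),\\
&\text{subject to}&&\bm{x}\in X=X_{1}\times\cdots\times X_{n}.
\end{aligned}
\label{P-main}
\end{equation}
Intervals $X_{j}$ give boundary constraints. Other sets can express integrality or forbidden zones.

\section{Constrained Problems}
\label{S-CP}

We first split the overshoot according to the columns of $\bm{A}$. Put
$$
\bm{c}_{j}(\xi)=\bigl((a_{ij}+\xi-q_{i})_{+}\bigr)_{i=1}^{m},
\qquad
b_{j}=\min_{i}(q_{i}-a_{ij}).
$$
The map $\bm{c}_{j}$ is continuous and nondecreasing, the largest component of $\bm{c}_{j}(\xi)$ is $(\xi-b_{j})_{+}$, and
$$
\bm{o}(\bm{x})=\bm{c}_{1}(x_{1})\oplus\cdots\oplus\bm{c}_{n}(x_{n}).
$$
The map $\bm{u}$ is continuous and nonincreasing.

Let $l_{j}$ be the largest point of $X_{j}$ not exceeding $b_{j}$, or the least point of $X_{j}$ if there is none. Replacing $\bm{x}\in X$ by $\bm{x}\oplus\bm{l}$ changes no $\bm{c}_{j}(x_{j})$ and does not increase $\bm{u}(\bm{x})$. The problem can thus be restricted to a compact set, and its minimum $\mu$ is attained.

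\subsection{A Lower Bound and a Direct Solution}

We begin by determining how far the argument of \cite{KZ} reaches. For $t\geq0$, let
$$
\widehat{x}_{j}(t)=\max\{\xi\in X_{j}:F(\bm{c}_{j}(\xi))\leq t\}.
$$
The vector $\widehat{\bm{x}}(t)$ is undefined if one of these sets is empty.

\begin{theorem}
\label{T-direct}
There is a least $\theta\geq0$ such that $\widehat{\bm{x}}(\theta)$ is defined and $F(\bm{u}(\widehat{\bm{x}}(\theta)))\leq\theta$. It satisfies
$$
\theta\leq\mu\leq f(\widehat{\bm{x}}(\theta))\leq(n+1)\theta.
$$
If $F$ is maxitive, then $\mu=\theta$, and $\bm{x}\in X$ is optimal if and only if $\bm{x}\leq\widehat{\bm{x}}(\theta)$ and $F(\bm{u}(\bm{x}))\leq\theta$.
\end{theorem}
\begin{proof}
Consider the function
$$
\widehat{f}(\bm{x})=F(\bm{c}_{1}(x_{1}))\oplus\cdots\oplus F(\bm{c}_{n}(x_{n}))\oplus F(\bm{u}(\bm{x})).
$$
It attains its minimum on $X$ for the same reason as $f$. If $\bm{y}\in X$ and $\widehat{f}(\bm{y})\leq t$, then $\widehat{\bm{x}}(t)$ is defined and $\widehat{\bm{x}}(t)\geq\bm{y}$, whence $F(\bm{u}(\widehat{\bm{x}}(t)))\leq t$. Conversely, the last inequality gives $\widehat{f}(\widehat{\bm{x}}(t))\leq t$. Therefore $\theta$ exists, equals the minimum of $\widehat{f}$, and is attained at $\widehat{\bm{x}}(\theta)$.

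Monotonicity and subadditivity of $F$ yield $\widehat{f}\leq f\leq(n+1)\widehat{f}$, which proves the bounds. If $F$ is maxitive, then $f=\widehat{f}$, and the stated conditions say that $\widehat{f}(\bm{x})\leq\theta$.
\end{proof}

\begin{corollary}
\label{C-cheb}
The minimum in problem \eqref{P-cheb}, where $g_{j}=-\infty$ and $h_{j}=+\infty$ are allowed, is
$$
\nu=\max_{j}(g_{j}-b_{j})\oplus\max_{i}\min_{j:\,a_{ij}>-\infty}\max\Bigl(\frac{p_{i}-a_{ij}-b_{j}}{2},\;p_{i}-a_{ij}-h_{j}\Bigr).
$$
The solutions are the vectors with $g_{j}\leq x_{j}\leq\min(h_{j},b_{j}+\nu)$ and $(\bm{A}\otimes\bm{x})_{i}\geq p_{i}-\nu$ for all $i,j$. They include the vector with $x_{j}=\min(h_{j},b_{j}+\nu)$.
\end{corollary}
\begin{proof}
Adding $\lambda$ to all $p_{i}$ and subtracting it from all $q_{i}$ adds $\lambda$ to the objective function and to $\nu$, and preserves the stated conditions. So we may assume that $\bm{p}\geq\bm{q}$ and $\nu\geq0$. The objective function is then nonnegative and equals $f$ for $F(\bm{v})=\max_{i}v_{i}$.

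Let $\bm{h}$ be finite. We have $\widehat{x}_{j}(t)=\min(h_{j},b_{j}+t)$, defined if and only if $t\geq g_{j}-b_{j}$. The inequality $F(\bm{u}(\widehat{\bm{x}}(t)))\leq t$ says that, for each $i$, some $j$ satisfies $a_{ij}+\min(h_{j},b_{j}+t)\geq p_{i}-t$. Hence $\theta=\nu$, and Theorem~\ref{T-direct} applies. Infinite bounds $h_{j}$ are handled by taking arbitrarily large finite ones.
\end{proof}

The identity matrix and the choice $h_{j}=+\infty$ give, respectively, Theorems~2 and~3 of \cite{KZ} for the max-plus semifield.

No other losses than the maxitive ones make the bound $\theta$ sharp for all data. Indeed, if $F(\bm{v}\oplus\bm{w})>F(\bm{v})\oplus F(\bm{w})$, take the matrix with columns $\bm{v},\bm{w}$, together with $\bm{p}=\bm{q}=\bm{0}$ and $X=\{\bm{0}\}$. The two sides of the inequality are then $\mu$ and $\theta$.

\subsection{Solution for an Arbitrary Loss}

We now let each unknown take account of the overshoot caused by its predecessors. For $\bm{d}\in\R_{+}^{n}$, put $\bm{w}_{0}=\bm{0}$ and, for $j=1,\ldots,n$,
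\begin{equation}
\begin{aligned}
x_{j}&=\max\{\xi\in X_{j}:F(\bm{w}_{j-1}\oplus\bm{c}_{j}(\xi))\leq d_{1}+\cdots+d_{j}\},\\
\bm{w}_{j}&=\bm{w}_{j-1}\oplus\bm{c}_{j}(x_{j}).
\end{aligned}
\label{E-xd}
\end{equation}
We denote the resulting vector by $\bm{x}[\bm{d}]$, and leave it undefined if one of the sets is empty. For a maxitive loss, $\bm{d}=(\theta,0,\ldots,0)$ gives the direct solution $\widehat{\bm{x}}(\theta)$.

To each $\bm{y}\in X$ we attach the vector $\bm{\delta}(\bm{y})\in\R_{+}^{n}$ of its marginal losses,
$$
\delta_{j}(\bm{y})=F(\bm{o}_{j})-F(\bm{o}_{j-1}),
\qquad
\bm{o}_{0}=\bm{0},
\quad
\bm{o}_{j}=\bm{o}_{j-1}\oplus\bm{c}_{j}(y_{j}).
$$
Note that $|\bm{\delta}(\bm{y})|=F(\bm{o}(\bm{y}))\leq f(\bm{y})$.

\begin{lemma}
\label{L-dom}
Let $\bm{y}\in X$ and $\bm{d}\geq\bm{\delta}(\bm{y})$. Then $\bm{x}[\bm{d}]$ is defined, and
$$
\bm{x}[\bm{d}]\geq\bm{y},
\qquad
f(\bm{x}[\bm{d}])\leq f(\bm{y})+|\bm{d}|-|\bm{\delta}(\bm{y})|.
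$$
\end{lemma}
\begin{proof}
Suppose that $x_{k}$ is defined and $x_{k}\geq y_{k}$ for all $k<j$. Then $\bm{w}_{j-1}\geq\bm{o}_{j-1}$ and, by construction, $F(\bm{w}_{j-1})\leq d_{1}+\cdots+d_{j-1}$. Inequality \eqref{I-sub} gives
$$
F(\bm{w}_{j-1}\oplus\bm{c}_{j}(y_{j}))
\leq
F(\bm{w}_{j-1})+\delta_{j}(\bm{y})
\leq
d_{1}+\cdots+d_{j}.
$$
Thus $y_{j}$ belongs to the set in \eqref{E-xd}. This set is closed and bounded above, so $x_{j}$ is defined and $x_{j}\geq y_{j}$. By induction, $\bm{x}=\bm{x}[\bm{d}]$ is defined, $\bm{x}\geq\bm{y}$, and $F(\bm{o}(\bm{x}))=F(\bm{w}_{n})\leq|\bm{d}|$.

It follows that $\bm{u}(\bm{x})\leq\bm{u}(\bm{y})$ and $\bm{o}(\bm{x})\geq\bm{o}(\bm{y})$. Using monotonicity and then \eqref{I-sub} once more, we obtain
\begin{align*}
f(\bm{x})
&\leq F(\bm{o}(\bm{x})\oplus\bm{u}(\bm{y}))\\
&\leq F(\bm{o}(\bm{y})\oplus\bm{u}(\bm{y}))+F(\bm{o}(\bm{x}))-F(\bm{o}(\bm{y}))
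\leq f(\bm{y})+|\bm{d}|-|\bm{\delta}(\bm{y})|.
\qedhere
\end{align*}
\end{proof}

The error term in the lemma involves neither $m$ nor any Lipschitz constant. This leads to the main result.

\begin{theorem}
\label{T-main}
Consider problem \eqref{P-main} with an arbitrary loss, and let $\eps>0$.
\begin{enumerate}[\upshape(a)]
\item Every optimal solution $\bm{y}$ lies below the optimal solution $\bm{x}[\bm{\delta}(\bm{y})]$. In particular, $\mu$ is the minimum of $f(\bm{x}[\bm{d}])$ over those $\bm{d}$ for which $\bm{x}[\bm{d}]$ is defined.
\item If $T\geq\mu$, then every $\eps$-cover contains a vector $\bm{d}$ such that $\bm{x}[T\bm{d}]$ is defined and
$$
f(\bm{x}[T\bm{d}])\leq\mu+\eps T.
$$
A vector $\bm{d}$ drawn uniformly from $(1+\eps)S$ has this property with probability at least $(1+1/\eps)^{-n}$.
\item There is a set $E\subset\R_{+}^{n}$ of size $O(n^{2}\log^{2}(2n)(1+1/\eps)^{n})$, depending only on $n$ and $\eps$, such that some $\bm{d}\in E$ satisfies
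$$
f(\bm{x}[\theta\bm{d}])\leq(1+\eps)\mu.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bm{y}$ be optimal. Part (a) is Lemma~\ref{L-dom} with $\bm{d}=\bm{\delta}(\bm{y})$.

Since $|\bm{\delta}(\bm{y})|\leq\mu\leq T$, we can write $\bm{\delta}(\bm{y})=T\bm{z}$ with $\bm{z}\in S$. By the lemma, every $\bm{d}\in\bm{z}+\eps S$ has the property in (b). The set $\bm{z}+\eps S$ meets every $\eps$-cover. It also lies in $(1+\eps)S$ and occupies the fraction $(\eps/(1+\eps))^{n}$ of its volume.

For (c), put $\rho=1+1/n$, take a smallest $(\eps/\rho)$-cover $D$, and let $E$ be the union of the sets $\rho^{k}D$ for $0\leq k\leq\lceil2n\ln(n+1)\rceil$. Since $\theta\leq\mu\leq(n+1)\theta$ and $\ln\rho\geq1/(2n)$, one of the numbers $T=\rho^{k}\theta$ satisfies $\mu\leq T\leq\rho\mu$. For this $T$, part (b) gives an error of at most $\eps T/\rho\leq\eps\mu$. The size of $E$ is bounded by Lemma~\ref{L-cover}(a) and the inequality $(1+\rho/\eps)^{n}\leq e(1+1/\eps)^{n}$.
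\end{proof}

The theorem also covers the constraints of \cite{Kr1}. Suppose that $\bm{h}$ is finite and that the system $\bm{B}\otimes\bm{x}\leq\bm{x}$, $\bm{g}\leq\bm{x}\leq\bm{h}$ has a solution in $\R^{n}$. Let $\bm{B}^{\ast}$ be the maximum of the tropical powers of $\bm{B}$ of orders $0,\ldots,n-1$. The solutions are the vectors $\bm{B}^{\ast}\otimes\bm{y}$ with $g_{j}\leq y_{j}\leq\min_{i}(h_{i}-(\bm{B}^{\ast})_{ij})$; see \cite{Kr1}. Replacing $\bm{A}$ by the regular matrix $\bm{A}\otimes\bm{B}^{\ast}$ therefore brings the problem to the form \eqref{P-main}.

\subsection{Optimality of the Solution}

Consider methods that know $\bm{A}$, $\bm{p}$, $\bm{q}$ and $X$, may compute without limit, and learn about $F$ through calls of two kinds.

A \emph{value call} returns $F(\bm{v})$ for any chosen $\bm{v}\in\R_{+}^{m}$. A \emph{threshold call} specifies a number $t$, a closed set $\Xi\subset\R$ bounded above, and a continuous nondecreasing map $\bm{\gamma}:\R\to\R_{+}^{m}$. It returns the largest $\xi\in\Xi$ with $F(\bm{\gamma}(\xi))\leq t$, or reports that there is none. Each step of \eqref{E-xd} is one threshold call.

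We normalize the problem by the condition $\mu\leq1$, and say that a method succeeds if it returns $\bm{x}\in X$ with $f(\bm{x})\leq\mu+\eps$. A method with relative error $\eps$ succeeds in this sense, so the lower bounds below apply to it as well. Let $Q_{n}(\eps)$ be the least number of calls with which a deterministic method succeeds on all normalized problems with $n$ unknowns and any number of rows.

\begin{theorem}
\label{T-lower}
For all $n\geq1$ and $\eps>0$,
$$
N_{n}(\eps)-1\leq Q_{n}(\eps)\leq(n+1)N_{n}(\eps).
$$
A randomized method with at most $Q$ calls cannot guarantee a success probability above $(Q+1)\eps^{n}$, whereas $(n+1)\lceil(1+1/\eps)^{n}\rceil$ calls suffice for probability $1-1/e$. The lower bounds hold already for $X=[0,1]^{n}$.
\end{theorem}
\begin{proof}
Constructing and evaluating one vector $\bm{x}[\bm{d}]$ takes at most $n+1$ calls. Both upper bounds thus follow from Theorem~\ref{T-main}(b) with $T=1$.

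To prove the lower bounds, we build a family of problems in which a good solution is hidden at an arbitrary point of $S$. Fix $0<\eta<1$ and put
$$
\eps'=\eps+3n\eta,
\qquad
X=[0,1]^{n},
\qquad
Y=(\eta\mathbb{Z})^{n}\cap[0,3]^{n}.
$$
The first $n$ rows of $\bm{A}$ form the tropical identity matrix and have $p_{j}=q_{j}=0$. For each $\bm{y}\in Y$, there is one more row with entries $-y_{1},\ldots,-y_{n}$ and with $p_{\bm{y}}=0$, $q_{\bm{y}}=1$. On $X$, the vector $\bm{r}(\bm{x})=\bm{o}(\bm{x})\oplus\bm{u}(\bm{x})$ has components
$$
r_{j}(\bm{x})=x_{j},
\qquad
r_{\bm{y}}(\bm{x})=\bigl(\min_{j}(y_{j}-x_{j})\bigr)_{+}.
$$

For any weights $\omega:Y\to\R_{+}$, the function
$$
\bm{v}\mapsto\sum_{j=1}^{n}v_{j}+\max_{\bm{y}\in Y}\omega(\bm{y})\min(1,v_{\bm{y}}/\eta)
$$
is a sum of maxitive losses, and hence a loss. Denote by $F_{\ast}$ and by $F_{\bm{z}}$, where $\bm{z}\in S$, the losses with the weights
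$$
\omega_{\ast}(\bm{y})=(1+\eps'-|\bm{y}|)_{+},
\qquad
\omega_{\bm{z}}(\bm{y})=
\begin{cases}
\min(\omega_{\ast}(\bm{y}),1-|\bm{z}|),&\text{if $\bm{y}\geq\bm{z}$},\\
\omega_{\ast}(\bm{y}),&\text{otherwise}.
\end{cases}
$$

These losses have three properties. First, for each $\bm{x}\in X$ there is $\bm{y}\in Y$ with $\eta\leq y_{j}-x_{j}<2\eta$ for all $j$, so that
\begin{equation}
F_{\ast}(\bm{r}(\bm{x}))\geq|\bm{x}|+1+\eps'-|\bm{y}|>1+\eps.
\label{I-null}
\end{equation}
Second, $r_{\bm{y}}(\bm{z})>0$ implies $\bm{y}\geq\bm{z}$, whence $F_{\bm{z}}(\bm{r}(\bm{z}))\leq|\bm{z}|+1-|\bm{z}|=1$. The problem with the loss $F_{\bm{z}}$ is therefore normalized. Third,
\begin{equation}
\omega_{\bm{z}}(\bm{y})\ne\omega_{\ast}(\bm{y})
\quad\text{implies}\quad
\bm{z}\leq\bm{y}
\quad\text{and}\quad
|\bm{y}|-|\bm{z}|<\eps'.
\label{I-changed}
\end{equation}

Next, we show that the answer to any call is certified by a single row. Write $F_{\ast}=\max_{\bm{y}}G_{\bm{y}}$, where
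$$
G_{\bm{y}}(\bm{v})=\sum_{j=1}^{n}v_{j}+\omega_{\ast}(\bm{y})\min(1,v_{\bm{y}}/\eta).
$$
To a value call at $\bm{v}$, assign a \emph{witness} $\bm{y}$ with $G_{\bm{y}}(\bm{v})=F_{\ast}(\bm{v})$. For a threshold call, the finitely many sets $\{\xi\in\Xi:G_{\bm{y}}(\bm{\gamma}(\xi))>t\}$ are upward closed in $\Xi$, and thus nested. One of them equals their union $\{\xi\in\Xi:F_{\ast}(\bm{\gamma}(\xi))>t\}$, and we take its index as the witness. If a witness $\bm{y}$ satisfies $\omega_{\bm{z}}(\bm{y})=\omega_{\ast}(\bm{y})$, then $G_{\bm{y}}\leq F_{\bm{z}}\leq F_{\ast}$. In both cases, the call then has the same answer for $F_{\bm{z}}$ as for $F_{\ast}$.

Now take a deterministic method that makes at most $Q$ calls on normalized problems. Run it with $F_{\ast}$, stopping it if it attempts more calls. Collect the witnesses of its calls and, if it returns $\bm{x}\in X$, a witness for the value call at $\bm{r}(\bm{x})$. This gives a set $D\subset Y$ of at most $Q+1$ points.

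Suppose that $\omega_{\bm{z}}=\omega_{\ast}$ on $D$. Then the method behaves identically with $F_{\bm{z}}$, and any vector $\bm{x}\in X$ that it returns has $F_{\bm{z}}(\bm{r}(\bm{x}))=F_{\ast}(\bm{r}(\bm{x}))>1+\eps$ by \eqref{I-null}. The method therefore fails. In view of \eqref{I-changed}, it can succeed for $F_{\bm{z}}$ only if $\bm{z}\in D-\eps'S$.

If the method always succeeds, then $D$ is an $\eps'$-cover and $N_{n}(\eps')\leq Q+1$. Letting $\eta\to0$ and applying Lemma~\ref{L-cover}(c) gives the deterministic bound.

For a randomized method, fix its random choices and draw $\bm{z}$ uniformly from $S$. The probability that $\bm{z}\in D-\eps'S$ is at most $(Q+1)(\eps')^{n}$. It remains to average over the random choices and let $\eta\to0$.
\end{proof}

In particular, $Q_{n}(\eps)=\Theta(\eps^{-n})$ as $\eps\to0$ for each fixed $n$. The hard problems have many rows, so the theorem concerns bounds that are independent of $m$. A lower bound that permits dependence on $m$ is proved in the next section.

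\section{Applications and Examples}
\label{S-AE}

\subsection{A Constrained Regression Problem}

Fix an integer $s\geq1$ and consider problem \eqref{P-reg}. Its objective function, raised to the power $s$, equals $f$ for $\bm{q}=\bm{p}$ and $F(\bm{v})=\sum_{i}v_{i}^{s}$. We allow infinite bounds, so that the problem of \cite{Hook} is included.

\begin{theorem}
\label{T-reg}
For $0<\eps\leq1$, a feasible vector whose error in problem \eqref{P-reg} is within a factor $1+\eps$ of the minimum can be found deterministically in
$$
O\bigl((20/\eps)^{n}m\log^{2}(2m/\eps)\bigr)
$$
arithmetic operations and comparisons. The implied constant depends only on $s$.
\end{theorem}
\begin{proof}
Corollary~\ref{C-cheb} gives the least Chebyshev error $\nu$ and a vector attaining it in $O(mn)$ operations. If $\nu=0$, this vector solves the problem. Otherwise, the infimum $\sigma$ in \eqref{P-reg} satisfies $0<\nu\leq\sigma\leq m\nu$.

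A vector with error at most $m\nu$ has $x_{j}\leq b_{j}+m\nu$. Raising a component $x_{j}<\min(h_{j},b_{j})$ to $\min(h_{j},b_{j})$ does not increase the error. Hence $\sigma$ is attained in the box
$$
\max(g_{j},\min(h_{j},b_{j}))\leq x_{j}\leq\min(h_{j},b_{j}+m\nu),
$$
whose sides have length at most $m\nu$.

Divide each side into $\lceil3m^{2}/\eps\rceil$ equal parts, and let $X_{j}$ consist of their endpoints. Rounding a vector of the box to $X$ changes each component of $\bm{A}\otimes\bm{x}$ by at most $\eps\nu/(3m)$, and so changes the error by at most $\eps\sigma/3$. Thus the minimum $\mu$ of $f$ on $X$ satisfies
$$
\nu^{s}\leq\mu\leq(1+\eps/3)^{s}\sigma^{s}\leq(2m\nu)^{s}.
$$

Let $D$ be the $(\eps/6)$-cover of Lemma~\ref{L-cover}(b), which has at most $(7e/\eps)^{n}$ points. Compute $\bm{x}[T\bm{d}]$ for all $\bm{d}\in D$ and all $T=2^{k}\nu^{s}$ with $0\leq k\leq\lceil s\log_{2}(2m)\rceil$, and keep the best vector. One of these $T$ lies between $\mu$ and $2\mu$. By Theorem~\ref{T-main}(b), the best vector has $f\leq(1+\eps/3)\mu$, so its error is at most $(1+\eps/3)^{2}\sigma\leq(1+\eps)\sigma$.

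Each step of \eqref{E-xd} is a binary search in $X_{j}$ and takes $O(m\log(2m/\eps))$ operations. The total is $O(n(7e/\eps)^{n}m\log^{2}(2m/\eps))$, and the claim follows from $7e<20$.
\end{proof}

To show that the exponent has the right order, we use the following result \cite{CHKX}. Under the Exponential Time Hypothesis (ETH), the existence of a clique of size $k$ in a graph with $V$ vertices cannot be decided in time $\psi(k)V^{o(k)}$ for any computable function $\psi$. The reduction uses the standard device of labelling the vertices by numbers with distinct differences.

\begin{theorem}
\label{T-eth}
Assume ETH and fix an integer $s\geq1$. No algorithm solves problem \eqref{P-reg} within a given factor $1+\eps$ in time $\psi(n)(L/\eps)^{o(n)}$, where the finite data are integers, $L$ is the length of the input, and $\psi$ is any computable function.
\end{theorem}
\begin{proof}
Take a graph on $\{1,\ldots,V\}$ with at least one edge, and let $2\leq k\leq V$. Label the vertex $v$ by the even number $\beta(v)=2v+4Vv^{2}$, which is at most $H=6V^{3}$. Half of the difference $\beta(v)-\beta(v')$, taken modulo $2V$, determines $v-v'$. If $v\ne v'$, the difference then determines $v+v'$ as well. So a nonzero difference determines the ordered pair $(v,v')$.

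We use $n=k+1$ unknowns, with the constraints $x_{0}=0$ and $0\leq x_{j}\leq H$ for $1\leq j\leq k$. Let $C_{0j}$ be the set of all labels. For $1\leq i<j\leq k$, let $C_{ij}$ be the set of differences $\beta(v)-\beta(v')$ over ordered pairs of adjacent vertices. With $\Lambda(\xi)=(1-|\xi|)_{+}$, put
$$
\Phi(\bm{x})=\sum_{0\leq i<j\leq k}\ \sum_{c\in C_{ij}}\Lambda(x_{j}-x_{i}-c),
\qquad
P=\frac{k(k+1)}{2}.
$$
Since all $c$ are even, each inner sum has at most one nonzero term and does not exceed $1$. A clique $v_{1},\ldots,v_{k}$ gives $\Phi=P$ at $x_{j}=\beta(v_{j})$.

Conversely, let $\Phi(\bm{x})>P-1/2$. Then every inner sum exceeds $1/2$. There are thus vertices $v_{j}$ with $|x_{j}-\beta(v_{j})|<1/2$ and, for $1\leq i<j$, numbers $c_{ij}\in C_{ij}$ with $|x_{j}-x_{i}-c_{ij}|<1/2$. The even integers $\beta(v_{j})-\beta(v_{i})$ and $c_{ij}$ differ by less than $3/2$ and so coincide. Hence $v_{1},\ldots,v_{k}$ are pairwise adjacent.

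We now express $\Phi$ through a regression problem. For a pair $i<j$, put $e_{c}(\bm{x})=\max(x_{i},x_{j}-c)$. The identity $\Lambda(\xi)=(\xi+1)_{+}-2\xi_{+}+(\xi-1)_{+}$ gives
$$
2e_{c}(\bm{x})-e_{c-1}(\bm{x})-e_{c+1}(\bm{x})=-\Lambda(x_{j}-x_{i}-c).
$$
For each pair $i<j$ and each $c\in C_{ij}$, introduce four rows. Two of them compute $e_{c}$ and have the entry $-M$ in $\bm{p}$. The other two compute $e_{c-1}$ and $e_{c+1}$ and have the entry $M$. Here $M=2^{s+3}m(3H)^{2}$, where $m\leq4PV^{2}$ is the total number of rows.

For feasible $\bm{x}$, the absolute residuals have the form $M+\zeta_{l}$, where $|\zeta_{l}|\leq3H$ and $\sum_{l}\zeta_{l}=-\Phi(\bm{x})$. In the expansion of $(M+\zeta_{l})^{s}$, the terms of degree at least two in $\zeta_{l}$ total at most $2^{s}M^{s-2}(3H)^{2}$ in absolute value. Therefore
$$
\bigl|f(\bm{x})-mM^{s}+sM^{s-1}\Phi(\bm{x})\bigr|\leq M^{s-1}/8.
$$

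Put $W=mM^{s}-sPM^{s-1}$. If there is no clique of size $k$, then $f\geq W+3M^{s-1}/8$ on the feasible set. If there is one, then $\mu\leq W+M^{s-1}/8\leq mM^{s}$. In that case, a solution within the factor $1+\eps$, where $\eps=1/(2^{s+3}mM)$, has
$$
f(\bm{x})\leq(1+\eps)^{s}\mu\leq\mu+2^{s}\eps mM^{s}\leq W+M^{s-1}/4.
$$
Such a solution therefore decides whether the clique exists. Since $L$ and $1/\eps$ are bounded by a fixed polynomial in $V$, and $n=k+1$, the theorem follows.
\end{proof}

\subsection{A Numerical Example}

We take the data of the approximation example in \cite{KZ} and add an upper bound:
$$
\bm{A}=
\begin{pmatrix}
1&-1&1\\
3&1&0\\
0&0&2
\end{pmatrix},
\qquad
\bm{p}=\bm{q}=
\begin{pmatrix}
3\\4\\4
\end{pmatrix},
\qquad
X=[2,5]^{3}.
$$
Let the loss be $F(\bm{v})=v_{1}+v_{2}+v_{3}$. The Chebyshev solution $(2,4,3)^{T}$ found in \cite{KZ} has $f=3$.

The columns give
$$
\bm{c}_{1}(\xi)=
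\begin{pmatrix}
\xi-2\\\xi-1\\\xi-4
\end{pmatrix}_{+},
\qquad
\bm{c}_{2}(\xi)=
\begin{pmatrix}
\xi-4\\\xi-3\\\xi-4
\end{pmatrix}_{+},
\qquad
\bm{c}_{3}(\xi)=
\begin{pmatrix}
\xi-2\\\xi-4\\\xi-2
\end{pmatrix}_{+}.
$$
The vector $\widehat{\bm{x}}(t)$ is defined only for $t\geq1$, and $\widehat{\bm{x}}(1)=(2,4,5/2)^{T}$ has no undershoot. Hence $\theta=1$, and the direct solution of Theorem~\ref{T-direct} has $f=2$.

Finally, recursion \eqref{E-xd} with $\bm{d}=(1,0,0)^{T}$ gives $\bm{w}_{1}=\bm{w}_{2}=\bm{w}_{3}=(0,1,0)^{T}$ and
$$
\bm{x}[\bm{d}]=(2,4,2)^{T},
\qquad
\bm{A}\otimes\bm{x}[\bm{d}]=(3,5,4)^{T}.
$$
This vector has $f=1=\theta$ and is therefore optimal.

\end{document}
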